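# The Worst-Case Error of ℓ₁-Minimization for Each Signal under Mutual Incoherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the error of $\ell_1$-minimization can be for a given signal $w\in\mathbb R^n$ when the matrix is known only to have unit columns and coherence at most $\mu$. We show that the noiseless error never exceeds an explicit quantity $\Phi(w)$, which improves the bound of Studer and Baraniuk by a factor of up to $\sqrt2$. Conversely, if $\mu\le 1/6$ and $n\ge\mu^{-2}$, then for every $w$ some such matrix produces a noiseless error of at least $\sqrt{1-6\mu}\,\Phi(w)$. The upper bound extends to bounded noise, for both the $\ell_2$ constraint and the Dantzig selector. We also determine, within the same factor, the best noiseless bound in terms of the $\ell_1$- and $\ell_2$-norms of the tail of $w$. In particular, the bounds stated by Wang and Su for approximately $k$-sparse signals fail whenever $1\le k\le(1/\mu-3)/2$.

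## 1. Introduction

In compressed sensing one estimates a signal $w\in\mathbb R^n$ from
$$y=Aw+z,\tag{1}$$
where $A\in\mathbb R^{m\times n}$ has columns $A_i$ of unit $\ell_2$-norm and $z$ is noise. Two standard estimates $\widehat w$ are the solutions of
$$(P_1)\quad \min_x\{\|x\|_1:\|Ax-y\|_2\le\varepsilon\}$$
and of the Dantzig selector [2],
$$(P_2)\quad \min_x\{\|x\|_1:\|A^T(Ax-y)\|_\infty\le\varepsilon\}.$$
When $z=0$ and $\varepsilon=0$, both become
$$(P)\quad \min_x\{\|x\|_1:Ax=Aw\}.$$

Fix $0<\mu<1$. Let $\mathcal A_\mu$ be the class of real matrices with unit columns such that $|\langle A_i,A_j\rangle|\le\mu$ for $i\ne j$, and put
$$h=\frac12\Big(\frac1\mu+1\Big)>1.$$
For $A\in\mathcal A_\mu$, problem $(P)$ recovers every signal with $k<h$ nonzero entries. This is due to Donoho and Huo [3] for pairs of bases and to [4–6] in general. Donoho, Elad, and Temlyakov [7] proved stability under noise for $k<h/2$, and Cai, Wang, and Xu [8] reached the full range $k<h$.

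For a signal that is not sparse, let $w_{-\max(k)}$ be the tail left after deleting its $k$ largest entries in absolute value. For $k<h$, the estimate of Studer and Baraniuk [9], with the constant as written out in [10], gives for $(P)$
$$\|\widehat w-w\|_2\le\frac{2\sqrt{\mu+\mu^2}}{1-(2k-1)\mu}\|w_{-\max(k)}\|_1=\frac{\sqrt{2h}}{h-k}\|w_{-\max(k)}\|_1.\tag{2}$$
This is the best valid bound of its kind that we know. The later bound of Li and Chen [11, Theorem 2.4] has the larger numerator $(h+k)/\sqrt{2k}$ in place of $\sqrt{2h}$.

Wang and Su [1, Theorem 5] state the much smaller bound
$$\|\widehat w-w\|_2\le\frac{\sqrt{2k}}{h-k}\|w_{-\max(k)}\|_1,\tag{3}$$
and their Theorems 6 and 7 add noise terms to it. However, their proof reuses an inequality, (37) of [1], that was derived only for sparse signals, and (3) is false in general. Let the columns of $A$ be the five vertices of a regular simplex in $\mathbb R^4$, so that $\mu=1/4$, and let $w=(1,1,1,0,0)$. The unique solution of $(P)$ is $(0,0,0,-1,-1)$. Its error is $\sqrt5$, whereas (3) with $k=1$ allows only $4\sqrt2/3$.

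This leaves the question of how far (2) can be lowered if the bound may depend on the signal in any way at all. We answer it up to a factor $1-O(\mu)$, uniformly over all signals in dimension $n\ge\mu^{-2}$. By the Welch bound [12], this condition on $n$ holds whenever $\mathcal A_\mu$ contains an $m\times n$ matrix with $m\le n/2$. The answer is obtained by clipping $w$ at a suitable level and solving a minimum cut problem for the clipped signal.

Two things take us below (2). First, we use the optimality of $\widehat w$ along the whole segment from $w$ to $\widehat w$, instead of only $\|\widehat w\|_1\le\|w\|_1$. Second, the usual argument [4, 5] bounds the Gram matrix one row at a time, whereas its symmetry imposes further inequalities. These are weighted relatives of the Erdős–Gallai conditions on degree sequences [13]. Our proof of Proposition 2 borrows from the description of Laplacian spectra of threshold graphs [14]. Correlation matrices with a prescribed null vector are studied in [15], under sign constraints instead of a bound on the entries.

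Section 2 contains notation and two propositions. Section 3 states the bounds for an arbitrary signal, and Section 4 specializes them to approximately sparse signals. The theorems are proved in Section 5.

## 2. Preliminaries

We write $v_S$ for the vector that agrees with $v$ on $S$ and vanishes elsewhere, and $\mathbf 1$ for the all-ones vector. Put $v_{\max(k)}=v-v_{-\max(k)}$, with $v_{-\max(k)}=0$ for $k\ge n$. For a nonnegative vector $v$, define
$$\Psi(v)=\min_{S,T}\Big\{\frac{\|v_S\|_1\|v_T\|_1}{h}+\|v_{S^c}\|_2^2+\|v_{T^c}\|_2^2\Big\},\tag{4}$$
where $S$ and $T$ range over all index sets. The function $\Psi$ is homogeneous of degree two and nondecreasing in each coordinate. For fixed $T$, the set $S=\{i:v_i>\|v_T\|_1/h\}$ is optimal, and the same holds with $S$ and $T$ exchanged. Hence
$$\Psi(v)=\min_{0\le a,b\le n}\Big\{\frac{\|v_{\max(a)}\|_1\|v_{\max(b)}\|_1}{h}+\|v_{-\max(a)}\|_2^2+\|v_{-\max(b)}\|_2^2\Big\}.\tag{5}$$

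A *weight matrix* is a symmetric matrix with zero diagonal and entries in $[0,1]$. The symmetric matrices with unit diagonal and all other entries in $[-\mu,\mu]$ are exactly those of the form
$$G=(1+\mu)I+\mu(2W-\mathbf 1\mathbf 1^T)\tag{6}$$
with $W$ a weight matrix. For $x\ge0$ we then have
$$\frac{Gx}{1+\mu}=x+\frac{Wx}{h}-\frac{\|x\|_1}{2h}\mathbf 1.\tag{7}$$

The upper bounds rest on the following inequality.

**Proposition 1.** *Let $x\ge0$ with $\|x\|_1=2ht$. Suppose that a weight matrix $W$ satisfies $|x_i+(Wx)_i/h-t|\le\eta$ for all $i$. If $\|x_J\|_1\ge ht$, then*
$$\|x\|_2^2\le ht^2+2ht\eta+\Psi(x_J).$$

*Proof.* Let $p,q\in[0,1]^n$, $P=\langle p,x\rangle$, and $Q=\langle q,x\rangle$. Since $W$ is symmetric with entries in $[0,1]$,
$$0\le\frac1h\sum_{i,j}W_{ij}x_ix_j(1-p_i)(1-q_j)\le\sum_i(1-p_i-q_i)\,x_i\frac{(Wx)_i}{h}+\frac{PQ}{h}.$$
We have $|1-p_i-q_i|\le1$, so replacing $(Wx)_i/h$ by $t-x_i$ changes the last sum by at most $2ht\eta$. Rearranging gives
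$$\|x\|_2^2\le ht^2+2ht\eta+\frac{(ht-P)(ht-Q)}{h}+\sum_i(p_i+q_i)x_i^2.\tag{8}$$
Given $S$, take for $p$ a multiple of the indicator of $J\setminus S$, with factor in $[0,1]$, such that $P=\min\{\|x_{J\setminus S}\|_1,ht\}$. Since $\|x_J\|_1\ge ht$,
$$0\le ht-P\le\|x_{J\cap S}\|_1,\qquad \sum_ip_ix_i^2\le\|x_{J\setminus S}\|_2^2.$$
Choose $q$ from $T$ in the same way, substitute in (8), and minimize over $S$ and $T$. □

For the lower bounds we need to turn a weight matrix into a positive semidefinite Gram matrix.

**Proposition 2.** *Let $c$ have positive entries and $\|c\|_1=2h$. If*
$$c+Wc/h=\mathbf 1\tag{9}$$
*for some weight matrix $W$, then $c$ spans the kernel of a matrix in $\mathcal A_\mu$.*

*Proof.* Among the weight matrices satisfying (9), choose the one that minimizes $\frac12\sum_{i<j}c_ic_jW_{ij}^2$. Write the constraints as $\sum_jc_ic_jW_{ij}=hc_i(1-c_i)$. They are linear, so there are Lagrange multipliers $\pi_i$ such that, for $i\ne j$, the entry $W_{ij}$ is the point of $[0,1]$ nearest to $\pi_i+\pi_j$.

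Let $o$ be an index with the largest multiplier, and put $J_s=\{o\}\cup\{i:W_{oi}>s\}$ for $0\le s\le1$. If $W_{ij}>s$, then both $i$ and $j$ belong to $J_s$. By (9),
$$\int_0^1\|c_{J_s}\|_1\,ds=c_o+h(1-c_o).\tag{10}$$

Define $G$ by (6). Then $Gc=0$ by (7). Modulo $c$, every vector has the form $x_i=c_if_i$ with $\sum_ic_if_i=0$. Put $V=\sum_ic_if_i^2$. For every index set $J$,
$$\sum_{i<j,\ i,j\in J}c_ic_j(f_i-f_j)^2=\|c_J\|_1\sum_{i\in J}c_if_i^2-\Big(\sum_{i\in J}c_if_i\Big)^2\le\|c_J\|_1V,$$
with equality when $J$ contains all indices. Apply this to $J_s$ and integrate over $s$. Using $Gc=0$ and (10), we get
$$\begin{aligned}x^TGx&=\mu\sum_{i<j}(1-2W_{ij})c_ic_j(f_i-f_j)^2\\&\ge\mu\big(2h-2c_o-2h(1-c_o)\big)V=2\mu(h-1)c_oV.\end{aligned}$$
Thus $G$ is positive semidefinite and its kernel is spanned by $c$. Any $A$ with $A^TA=G$ has the required properties. □

## 3. Recovery of an Arbitrary Signal

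For $w\in\mathbb R^n$ and $\varepsilon\ge0$, define
$$\eta=\frac{2\varepsilon}{1+\mu},\qquad\lambda=\min_{0\le k<h}\frac{\|w_{-\max(k)}\|_1+\varepsilon/\mu}{h-k},\qquad v_i=\min\{|w_i|,\lambda\},\tag{11}$$
where $k$ runs over integers. Note that $h\eta=\varepsilon/\mu$, so $\lambda\ge\eta$. Put
$$\Phi_\varepsilon(w)=\big(h(\lambda^2-\eta^2)+\Psi(v)\big)^{1/2},\qquad \Phi(w)=\Phi_0(w).$$

**Theorem 3.** *Let $A\in\mathcal A_\mu$ in the model (1). Suppose that either $\|z\|_2\le\varepsilon$ and $\widehat w$ solves $(P_1)$, or $\|A^Tz\|_\infty\le\varepsilon$ and $\widehat w$ solves $(P_2)$. Then*
$$\|\widehat w-w\|_2\le\Phi_\varepsilon(w).$$
*In particular, every solution of $(P)$ satisfies $\|\widehat w-w\|_2\le\Phi(w)$.*

The noiseless bound is nearly attained for each individual signal. Let $d=\lfloor4h/3\rfloor+1$.

**Theorem 4.** *Let $w\in\mathbb R^n$.*

*(i) If $w$ has at least $d$ zero entries, there are $A\in\mathcal A_\mu$ and a solution $\widehat w$ of $(P)$ with*
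$$\|\widehat w-w\|_2^2\ge\frac{1-\mu}{1+\mu}\,\Phi(w)^2.$$

*(ii) If $\mu\le1/6$ and $n\ge\mu^{-2}$, then, with no condition on $w$, there are $A\in\mathcal A_\mu$ and a solution $\widehat w$ of $(P)$ with*
$$\|\widehat w-w\|_2^2\ge(1-6\mu)\,\Phi(w)^2.$$

*In both cases, if $|\operatorname{supp}(w)|>h$, then $A$ can be chosen so that the solution is unique.*

The matrices constructed in the proof have a one-dimensional kernel. At a small cost in coherence, the same errors occur with very few measurements.

**Theorem 5.** *In either case of Theorem 4, suppose that $|\operatorname{supp}(w)|>h$ and $\mu\le1/3$. For every $0<\zeta\le1$, there is a matrix in $\mathcal A_{(1+\zeta)\mu}$ with at most $C\zeta^{-2}\mu^{-2}\log n$ rows for which $(P)$ has a unique solution, and this solution obeys the same lower bound. Here $C$ is an absolute constant.*

*Remark 6.* For $\varepsilon=0$ we have $\|v\|_1=h\lambda$, by fact (A) in Section 5. Taking $(a,b)=(0,n)$ in (5) gives
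$$h\lambda^2\le\Phi(w)^2\le h\lambda^2+\|v\|_2^2\le2h\lambda^2.$$
The last quantity is the square of the bound (2), optimized over $k$. The last inequality is strict whenever $|\operatorname{supp}(w)|>h$, so Theorem 3 improves (2) for every such signal. The gain tends to $\sqrt2$ as $\|v\|_2^2/(h\lambda^2)\to0$. We make no claim that the dependence of $\Phi_\varepsilon$ on the noise is optimal.

## 4. Recovery of Signals with Prescribed Tail Norms

We now return to bounds that involve only the tail of $w$. Fix an integer $1\le k<h$. For $\alpha,\beta\ge0$, put $L=\alpha/(h-k)$ and
$$B_k(\alpha,\beta)^2=\min\Big\{\Big(h+\frac{k^2}{h}\Big)L^2+2\beta^2,\quad (h+k)L^2+\beta^2,\quad 2hL^2\Big\}.\tag{12}$$

**Theorem 7.** *Under the assumptions of Theorem 3,*
$$\|\widehat w-w\|_2^2\le B_k\big(\|w_{-\max(k)}\|_1+\varepsilon/\mu,\ \|w_{-\max(k)}\|_2\big)^2-h\eta^2.$$

**Theorem 8.** *For all $\alpha,\beta>0$, there are a dimension $n$, a matrix $A\in\mathcal A_\mu$, and a signal with $\|w_{-\max(k)}\|_1=\alpha$ and $\|w_{-\max(k)}\|_2\le\beta$ such that $(P)$ has a unique solution and*
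$$\|\widehat w-w\|_2^2\ge\Big(1-\frac1h\Big)\big(B_k(\alpha,\beta)^2-2L^2\big)\ge(1-6\mu)B_k(\alpha,\beta)^2.$$

*Remark 9.* The noiseless worst case has three regimes, according to the effective length $\alpha^2/\beta^2$ of the tail. Up to length $h-k$, the third term of (12) is the smallest, and it gives (2). The second term is the smallest between $h-k$ and $h(h-k)/k$, and the first is the smallest beyond that. For a $k$-sparse signal with noise, the first term in Theorem 7 yields $2\sqrt{2k}\,\varepsilon/(1-(2k-1)\mu)$, which is the Dantzig selector bound of [8] and [1, Theorem 3].

*Remark 10.* For large $\beta$, Theorem 8 gives a squared error greater than $(2h-4)L^2$, while (3) asserts at most $2kL^2$. Hence (3) fails for all $1\le k\le h-2$, and so do Theorems 6 and 7 of [1], already at $\varepsilon=0$. For arbitrarily small $\beta$, the squared error is still at least $(h-3+2/h)L^2$. So if $2k\le h-3$, adding a multiple of $\|w_{-\max(k)}\|_2$ with a coefficient depending only on $k$ and $\mu$ cannot repair (3).

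## 5. Proofs of the Theorems

We use four facts.

**(A)** For $s\ge0$,
$$\sum_i\min\{|w_i|,s\}=\min_{k\ge0}\big(ks+\|w_{-\max(k)}\|_1\big).$$
The terms with $k\ge h$ are at least $hs$. Hence the left side is at least $h(s-\eta)$ if and only if $s\le\lambda$. By continuity, equality holds at $s=\lambda$.

**(B)** Let $\widehat w$ minimize the $\ell_1$-norm over a convex set containing $w$. Put $\delta=\widehat w-w$ and $J=\{i:|\delta_i|\le|w_i|\}$. Then
$$\|\delta_J\|_1\ge\tfrac12\|\delta\|_1.$$
Indeed, the left derivative of $\tau\mapsto\|w+\tau\delta\|_1$ at $\tau=1$ is nonpositive. An index outside $J$ contributes $|\delta_i|$ to this derivative, and an index in $J$ contributes at least $-|\delta_i|$.

**(C)** Let $g_i\ge0$, and let $K$ be a symmetric nonnegative matrix. Consider the matrices $F$ with $0\le F_{ij}\le K_{ij}$ whose $i$th row and $i$th column each sum to at most $g_i$. By the max-flow min-cut theorem [16],
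$$\max_F\sum_{i,j}F_{ij}=\min_{S,T}\Big\{\sum_{i\in S}g_i+\sum_{j\in T}g_j+\sum_{i\notin S,\,j\notin T}K_{ij}\Big\}.$$
Averaging a maximizer with its transpose gives a symmetric maximizer.

**(D)** Let $A_1,\dots,A_n$ be unit vectors, $n\ge2$, and $0<t<1$. By the Johnson–Lindenstrauss lemma [17], there is a matrix $\Pi$ with $O(t^{-2}\log n)$ rows such that $|\langle\Pi A_i,\Pi A_j\rangle-\langle A_i,A_j\rangle|\le t$ for all $i,j$.

*Proof of Theorem 3.* Let $\delta=\widehat w-w$, $x_i=|\delta_i|$, and $t=\|x\|_1/(2h)$. In both cases $w$ is feasible and $\|A^TA\delta\|_\infty\le2\varepsilon$.

Change the signs of the columns for which $\delta_i<0$, and let $G$ be the resulting Gram matrix. It has the form (6), and $\|Gx\|_\infty\le2\varepsilon$. By (7),
$$|x_i+(Wx)_i/h-t|\le\eta\quad\text{for all }i.$$
In particular, $x_i\le t+\eta$. With $J$ as in (B),
$$ht\le\|x_J\|_1\le\sum_i\min\{|w_i|,t+\eta\}.$$
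So (A) gives $t+\eta\le\lambda$, and therefore $x_J\le v$ coordinatewise. Proposition 1 and the monotonicity of $\Psi$ now give
$$\|\delta\|_2^2\le h\big((t+\eta)^2-\eta^2\big)+\Psi(x_J)\le\Phi_\varepsilon(w)^2.\qquad\square$$

*Proof of Theorem 4.* Throughout, $\varepsilon=0$. Let $Z$ be any set of $d$ indices, and put $w'=w_{Z^c}$ and $J=\operatorname{supp}(w')$. We construct $A\in\mathcal A_\mu$ and a solution of $(P)$ for the signal $w$ such that
$$\|\widehat w-w\|_2^2\ge(1-1/h)\,\Phi(w')^2.\tag{13}$$
When $|J|>h$, the solution will be unique and will have at most $h+d$ nonzero entries.

If $|J|<h$, then $\Phi(w')=0$ and there is nothing to prove. So assume that $|J|\ge h$. Let $\lambda'>0$ be the level (11) for $w'$, and put $u_i=\min\{|w_i|/\lambda',1\}$ for $i\in J$. Then $\|u\|_1=h$ by (A), and
$$\Phi(w')^2=\lambda'^2\big(h+\Psi(u)\big).$$

*Step 1: a maximal flow on $J$.* Apply (C) on $J$ with $g_i=u_i(1-u_i)$, $K_{ii}=0$, and $K_{ij}=u_iu_j/h$ for $i\ne j$. Let $F$ be a symmetric maximizer and $(S,T)$ a minimizer. Put
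$$\Delta=\sum_ig_i-\sum_{i,j}F_{ij}\ge0.$$
Substituting $\|u\|_1=h$ in (C) gives
$$\|u\|_2^2-\Delta=\frac{\|u_S\|_1\|u_T\|_1}{h}+\|u_{S^c}\|_2^2+\|u_{T^c}\|_2^2-\frac{\|u_{S^c\cap T^c}\|_2^2}{h}\ge\Big(1-\frac1h\Big)\Psi(u).\tag{14}$$
With $\sigma=\|u_{S\cap T}\|_1$, the same identity gives
$$\Delta=\|u_{S\cap T}\|_2^2-\Big(1-\frac1h\Big)\|u_{S^c\cap T^c}\|_2^2-\frac{\|u_S\|_1\|u_T\|_1}{h}\le\sigma-\frac{\sigma^2}{h}\le\frac h4.$$
Let $r=\lfloor h^2/(h-\Delta)\rfloor+1$. Then $2\le r\le d$, and
$$0<h-\Delta-\frac{h^2}{r}\le\frac{(h-\Delta)^2}{h^2+h-\Delta}<1.\tag{15}$$

*Step 2: a null vector.* Choose $R\subset Z$ with $|R|=r$. For $s\le\lambda'$ close to $\lambda'$, define a positive vector $c$ on $J\cup R$ by
$$c_i=\min\{|w_i|/s,1\}\quad(i\in J),\qquad H=2h-\sum_{i\in J}c_i,\qquad c_j=H/r\quad(j\in R).$$
Then $\|c\|_1=2h$. For $0<\gamma\le1$, let $W$ be the symmetric matrix with zero diagonal whose other entries are
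$$W_{ij}=\begin{cases}\gamma hF_{ij}/(u_iu_j),&i,j\in J,\\ \omega_i,&i\in J,\ j\in R,\\ \rho,&i,j\in R.\end{cases}$$
We choose $\omega_i$ and $\rho$ so that (9) holds:
$$H\omega_i=h(1-c_i)-\sum_{j\in J}W_{ij}c_j,\qquad\Big(H-\frac Hr\Big)\rho=h\Big(1-\frac Hr\Big)-\sum_{i\in J}\omega_ic_i.$$
The entries on $J\times J$ lie in $[0,1]$, so only $\omega_i$ and $\rho$ need checking.

First let $s=\lambda'$. Then $c_i=u_i$ on $J$ and $H=h$, so
$$\omega_i=\frac{g_i-\gamma\sum_jF_{ij}}{u_i}\in\big[(1-\gamma)(1-u_i),\ 1-u_i\big].$$
For $\gamma=1$ we have $\sum_i\omega_iu_i=\Delta$, and hence
$$\rho=\frac{h-\Delta-h^2/r}{h-h/r}\in(0,1)$$
by (15) and $h>1$. Fix $\gamma<1$ so close to $1$ that $\rho\in(0,1)$ still holds. Then $\omega_i\in(0,1)$ whenever $u_i<1$. If $u_i=1$, then the $i$th row of $F$ vanishes, so $c_i=1$ and $\omega_i=0$ for all $s\le\lambda'$. By continuity, $W$ is a weight matrix for all $s\le\lambda'$ close enough to $\lambda'$.

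At $s=\lambda'$, inequalities (14) and (15) give
$$s^2\|c\|_2^2=\lambda'^2\Big(\|u\|_2^2+\frac{h^2}{r}\Big)>\lambda'^2\big(\|u\|_2^2-\Delta+h-1\big)\ge\Big(1-\frac1h\Big)\Phi(w')^2.\tag{16}$$
The strict inequality between the two ends persists for $s$ close to $\lambda'$.

*Step 3: the solution.* Put $\delta_i=-s\operatorname{sgn}(w_i)c_i$ on $J$. On $R$ put $\delta_j=\pm sc_j$, with the sign chosen so that $w_j\delta_j\ge0$. Put $\delta=0$ elsewhere.

Take the matrix of Proposition 2 and change the signs of its columns to match $\delta$. For the remaining indices, add orthonormal columns in new dimensions. This gives $A\in\mathcal A_\mu$ with kernel spanned by $\delta$. Solving $(P)$ then amounts to minimizing the convex function $f(\tau)=\|w+\tau\delta\|_1$, whose slope on $[0,1]$ is $2s(h-\|c_J\|_1)$.

If $|J|=h$, take $s=\lambda'$. The slope is zero, so $\tau=1$ is a minimizer.

If $|J|>h$, then some $u_i$ is less than $1$, and fewer than $h$ of the $u_i$ equal $1$. Take $s$ slightly below $\lambda'$. Then $\|c_J\|_1>h$, so the slope on $[0,1]$ is negative. Also, the set $U=\{i\in J:|w_i|>s\}$ equals $\{i:u_i=1\}$, so the slope just to the right of $1$ is $2s(h-|U|)>0$. Thus $\widehat w=w+\delta$ is the unique solution, and its support lies in $U\cup Z$.

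In both cases (16) yields (13).

*Step 4: the choice of $Z$.* For (i), let $Z$ consist of zero entries of $w$. Then $w'=w$, and $1-1/h=(1-\mu)/(1+\mu)$.

For (ii), let $Z$ index the $d$ smallest entries in absolute value. Since $h\ge7/2$ and $n\ge(2h-1)^2$, we have $d\le(4h-1)/2$ and $n-h\ge(4h-1)(h-1)$. Therefore
$$\kappa:=\frac{d}{n-h}\le\frac1{2(h-1)}.$$
In particular $n-d>h$, so $|\operatorname{supp}(w)|>h$ implies $|J|>h$.

Let $\lambda$ and $v$ be given by (11) for $w$. For each $k<h$, deleting $Z$ removes at most a fraction $d/(n-k)\le\kappa$ of $\|w_{-\max(k)}\|_1$. Hence $\lambda'\ge(1-\kappa)\lambda$, and the clipped vector of $w'$ is at least $(1-\kappa)v_{Z^c}$.

Next, $\|v_Z\|_1\le\kappa\|v\|_1=\kappa h\lambda$. Adding $Z$ to both optimal sets for $v_{Z^c}$ in (4) shows that
$$\Psi(v)\le\Psi(v_{Z^c})+\frac{2\|v\|_1\|v_Z\|_1}{h}\le\Psi(v_{Z^c})+2\kappa h\lambda^2.$$
Consequently
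$$\Phi(w')^2\ge(1-\kappa)^2(1-2\kappa)\Phi(w)^2\ge(1-4\kappa)\Phi(w)^2\ge\frac{h-3}{h-1}\Phi(w)^2.$$
Together with (13), this gives the factor $1-3/h\ge1-6\mu$. □

*Proof of Theorem 5.* Take $A$, $\widehat w$, and $\delta$ from the preceding proof, and put $I=\operatorname{supp}(\widehat w)$, so that $|I|\le h+d$. We first build a few rows that force $\widehat w$ to be the solution, using a dual certificate as in [6].

Since $\widehat w$ is the unique minimizer on the line $\widehat w+\mathbb R\delta$,
$$|\langle\operatorname{sgn}\widehat w,\delta\rangle|<\|\delta_{I^c}\|_1.$$
Put $\theta=\langle\operatorname{sgn}\widehat w,\delta\rangle/\|\delta_{I^c}\|_1$ and $\xi=\operatorname{sgn}\widehat w-\theta\operatorname{sgn}\delta_{I^c}$. Fix $j\notin I$ with $\delta_j\ne0$. Let $M$ be the matrix whose rows are $\xi$ and the vectors $e_i-(\delta_i/\delta_j)e_j$ for $i\in I$, where the $e_i$ are the standard basis vectors. Then $M\delta=0$. If $Mx=0$ and $x\ne0$, then $x_{I^c}\ne0$, and
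$$\|\widehat w+x\|_1\ge\langle\xi,\widehat w+x\rangle+(1-|\theta|)\|x_{I^c}\|_1>\|\widehat w\|_1.\tag{17}$$

Put $t=\zeta\mu/7$ and take $\Pi$ from (D). Multiply $M$ by a positive scalar so that its columns have squared norms at most $t$, and stack it under $\sqrt{1-4t}\,\Pi A$. The $i$th column of the result has squared norm $1-\nu_i^2$, where $\sqrt{2t}\le\nu_i\le\sqrt{5t}$.

By (9), $\|\delta\|_\infty\le\|\delta\|_1/(2h)$. Since $h\ge2$, it follows that
$$|\delta_i|\nu_i\le\frac{\sqrt{5t}}{4}\|\delta\|_1\le\frac12\sum_l|\delta_l|\nu_l\quad\text{for every }i.$$
The numbers $|\delta_i|\nu_i$ are therefore the side lengths of a closed, possibly degenerate, plane polygon. So there are $b_i\in\mathbb R^2$ with $\|b_i\|_2=\nu_i$ and $\sum_i\delta_ib_i=0$. Append $b_i$ to the $i$th column, and call the resulting matrix $A'$.

This matrix has unit columns, coherence at most $\mu+t+t+5t=(1+\zeta)\mu$, and $O(\zeta^{-2}\mu^{-2}\log n)$ rows. Since $A'\delta=0$, the vector $\widehat w$ is feasible for $(P)$. Since $\ker A'\subset\ker M$, inequality (17) shows that it is the unique solution. □

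*Proof of Theorem 7.* Put $L=(\|w_{-\max(k)}\|_1+\varepsilon/\mu)/(h-k)$. Then $\lambda\le L$, and so
$$\|v_{\max(k)}\|_1\le kL,\qquad\|v\|_1\le kL+\|w_{-\max(k)}\|_1\le hL.$$
Also $\|v_{-\max(k)}\|_2\le\|w_{-\max(k)}\|_2$. Apply Theorem 3, taking $(a,b)=(k,k)$, $(k,n)$, and $(n,n)$ in (5). These choices give the three terms of (12). □

*Proof of Theorem 8.* Let $\ell_0=\max\{h-k,\alpha^2/\beta^2\}$ and $\ell=\lfloor\ell_0\rfloor+1$. Let $w$ have $k$ entries equal to $L$, then $\ell$ entries equal to $\alpha/\ell<L$, and then $d$ zeros. Its tail has the required norms, and $|\operatorname{supp}(w)|>h$. Since $\|w\|_1=hL$ and $\|w\|_\infty=L$, fact (A) gives $\lambda=L$ and $v=w$.

The expression in (5) is affine in $a$ on $[0,k]$ and on $[k,k+\ell]$, and it is constant afterwards. Passing from $a=0$ to $a=k$ changes it by
$$kL\|v_{\max(b)}\|_1/h-kL^2\le0.$$
The same holds for $b$. The minimum is therefore attained with $a,b\in\{k,n\}$, which gives
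$$\Phi(w)=B_k(\alpha,\alpha/\sqrt\ell).$$

When $\beta^2\ge\alpha^2/(h-k)$, the minimum in (12) is $2hL^2$. Hence $B_k(\alpha,\beta)=B_k(\alpha,\alpha/\sqrt{\ell_0})$ in all cases. Since
$$\frac{\alpha^2}{\ell_0}-\frac{\alpha^2}{\ell}\le\frac{\alpha^2}{\ell_0^2}\le L^2,$$
we obtain $\Phi(w)^2\ge B_k(\alpha,\beta)^2-2L^2$. Theorem 4(i) now gives the first inequality of the theorem. The second follows from $B_k(\alpha,\beta)^2\ge hL^2$ and $(1-1/h)(1-2/h)\ge1-3/h\ge1-6\mu$. □

## References

[1] S. Wang and L. Su, "Recovery of high-dimensional sparse signals via ℓ₁-minimization," *Journal of Applied Mathematics*, vol. 2013, Article ID 636094, 2013.

[2] E. Candès and T. Tao, "The Dantzig selector: statistical estimation when p is much larger than n," *The Annals of Statistics*, vol. 35, pp. 2313–2351, 2007.

[3] D. L. Donoho and X. Huo, "Uncertainty principles and ideal atomic decomposition," *IEEE Transactions on Information Theory*, vol. 47, pp. 2845–2862, 2001.

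[4] D. L. Donoho and M. Elad, "Optimally sparse representation in general (nonorthogonal) dictionaries via ℓ¹ minimization," *Proceedings of the National Academy of Sciences*, vol. 100, pp. 2197–2202, 2003.

[5] R. Gribonval and M. Nielsen, "Sparse representations in unions of bases," *IEEE Transactions on Information Theory*, vol. 49, pp. 3320–3325, 2003.

[6] J.-J. Fuchs, "On sparse representations in arbitrary redundant bases," *IEEE Transactions on Information Theory*, vol. 50, pp. 1341–1344, 2004.

[7] D. L. Donoho, M. Elad, and V. N. Temlyakov, "Stable recovery of sparse overcomplete representations in the presence of noise," *IEEE Transactions on Information Theory*, vol. 52, pp. 6–18, 2006.

[8] T. T. Cai, L. Wang, and G. Xu, "Stable recovery of sparse signals and an oracle inequality," *IEEE Transactions on Information Theory*, vol. 56, pp. 3516–3522, 2010.

[9] C. Studer and R. G. Baraniuk, "Stable restoration and separation of approximately sparse signals," *Applied and Computational Harmonic Analysis*, vol. 37, pp. 12–35, 2014.

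[10] A. Kotwal and A. Rajwade, "Optimizing matrices for compressed sensing using existing goodness measures: negative results, and an alternative," arXiv:1707.03355.

[11] P. Li and W. Chen, "Signal recovery under mutual incoherence property and oracle inequalities," arXiv:1806.10799.

[12] L. R. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Transactions on Information Theory*, vol. 20, pp. 397–399, 1974.

[13] P. Erdős and T. Gallai, "Graphs with prescribed degrees of vertices" (in Hungarian), *Matematikai Lapok*, vol. 11, pp. 264–274, 1960.

[14] R. Merris, "Degree maximal graphs are Laplacian integral," *Linear Algebra and its Applications*, vol. 199, pp. 381–389, 1994.

[15] T. Koike, L. Lin, and R. Wang, "Joint mixability and notions of negative dependence," arXiv:2204.11438.

[16] L. R. Ford and D. R. Fulkerson, "Maximal flow through a network," *Canadian Journal of Mathematics*, vol. 8, pp. 399–404, 1956.

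[17] W. B. Johnson and J. Lindenstrauss, "Extensions of Lipschitz mappings into a Hilbert space," *Contemporary Mathematics*, vol. 26, pp. 189–206, 1984.
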